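\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\Pass}{Pass}

\title{On the Dimensions that Yield Unique Nash Equilibria\\ in Network Games with Shared Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bailey showed that generic uniqueness of equilibria in unconstrained zero-sum polymatrix games is decided by linear inequalities and one parity condition on the agents' strategy dimensions.
We determine exactly which conditions can arise when the edges of a network share their payoff matrices.
A set $S$ of dimension vectors is the set on which some such network almost always has a unique equilibrium if and only if $S$ is a finitely generated monoid and, whenever a positive multiple of an integer vector lies in $S$, all of its large even multiples do too.
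We construct a connected zero-sum network and a connected coordination network for every such set.
When all agents have the same dimension, two payoff matrices are enough to obtain every possible set, and one is not.
\end{abstract}

\section{Introduction}

An equilibrium is most useful as a prediction when it is the only one.
For unconstrained polymatrix games, Bailey \cite{Bailey} showed that generic uniqueness can be read off from the dimensions $k_1,\dots,k_n$ of the strategy spaces.
With $K=\sum_i k_i$, the condition for coordination and general games is that $k_i\leq K/2$ for all $i$.
Zero-sum games also need $K$ to be even.
That paper offers its method as a tool for studying further classes of games, and we ask how much of this simple picture survives in them.

The results of \cite{Bailey} choose a separate game for each pair of agents.
In models of local interaction, by contrast, the same game is played on many edges \cite{Blume,Morris}.
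Such classes have measure zero, and the answer can change.
For example, let agents $1,2$ play a single coordination game $B\in\R^{k\times k}$ against agents $3,4$, with the roles reversed on the edge between $2$ and $4$.
The matrix of all payoffs is
\begin{align*}
A=\begin{bmatrix}0&N\\N^\T&0\end{bmatrix},\qquad N=\begin{bmatrix}B&B\\B&B^\T\end{bmatrix},\qquad \det N=\det B\cdot\det(B^\T-B).
\end{align*}
Each agent controls a quarter of the strategy space, and $K=4k$ is even.
Even so, the equilibrium is never unique when $k$ is odd.

Without sharing, the payoff matrix of a zero-sum network is a Tutte matrix, and generic uniqueness amounts to the existence of a perfect matching \cite{Tutte}.
With sharing, the closest earlier work is in noncommutative algebra.
Bergman \cite{Bergman}, building on Bergman and Small \cite{BS}, proved that if $s$ does not divide $g$, then some rational expression is defined on generic $s\times s$ matrices but not on $g\times g$ matrices.
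Derksen and Makam \cite[Theorem 1.14]{DM18} converted these expressions into linear matrices.
For several dimensions, Chindris \cite{Chindris} showed that every wild acyclic quiver has a representation whose orbit semigroup, an analogue of the sets studied here, is not saturated.
These results do not involve transposes, which appear in every zero-sum or coordination game and are the source of Bailey's parity condition.

\subsection{Our Contributions}

We consider games whose agents have $p$ types, where an agent of type $\tau$ has strategy space $\R^{k_\tau}$ and payoffs depend linearly on finitely many shared matrices and their transposes.
The \emph{uniqueness set} consists of the vectors $k$ for which almost every choice of these matrices gives a unique equilibrium.
We characterize the possible uniqueness sets (Theorem \ref{thm:main}).
A uniqueness set must be a finitely generated monoid, and on each ray that it meets it must contain all large even vectors.
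This part follows quickly from known results on noncommutative rank.
Our main contribution is a construction showing that there are \emph{no other restrictions}, even for connected zero-sum networks or connected coordination networks.

This shows how far the characterization in \cite{Bailey} can be extended.
No class of this kind has the condition ``$k_1\leq\sqrt2\,k_2$'' or ``$k_1+k_2$ is divisible by $3$,'' so rational inequalities and the modulus two are general features.
On the other hand, parity is not special to zero-sum games, and the required parity can vary irregularly.
For instance, there is a single zero-sum network with two types such that, for $100\leq k_1<200$ and every $k_2$, generic uniqueness holds exactly when $k_1$ is prime and $k_2$ is odd, or $k_1$ is composite and $k_2$ is even.

With one type, the uniqueness sets are $\{0\}$ and the additive monoids with greatest common divisor one or two.
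Two shared matrices produce all of them, while one shared matrix produces only three (Theorem \ref{thm:two}).
The algebra needed to prescribe a numerical semigroup with one type can also be extracted from \cite{BS,Bergman}, and we do not claim it as new.
Our induction, which removes one generator at a time, is modeled on the additivity theorem of \cite{BS}.
The new difficulty with several types is that one finite network must exclude infinitely many vectors inside a cone, and must tell them apart by parity.
We resolve it with a lemma on quadratic forms (Lemma \ref{lem:key}) that respects transposes and applies to an infinite family of dimensions at once.

\section{Notation}

Let $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.
For $\Sigma\subseteq\N^p$, let $\langle\Sigma\rangle$ be the set of nonnegative integer combinations of $\Sigma$.

There are $n$ agents, and agent $i$ has a type $\tau(i)\in[p]$.
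Given $k\in\N^p$, agent $i$ chooses $x_i\in\R^{k_{\tau(i)}}$ and receives
\begin{align*}
x_i^\T\Big(-b_i+\sum_{j\neq i}A^{(ij)}x_j\Big).\tag{Utility}
\end{align*}
We collect the blocks $A^{(ij)}$ in a square matrix $A$ with $A^{(ii)}=0$, and the costs $b_i$ in a vector $b$.

\begin{lemma}[{\cite[Lemmas 1 and 2]{Bailey}}]\label{lem:nash}
The Nash equilibria are the solutions of $Ax=b$. In particular, there is exactly one if and only if $A$ is invertible.
\end{lemma}

A \emph{shared matrix} is a matrix of parameters with shape $k_\sigma\times k_\tau$, for a fixed pair of types $(\sigma,\tau)$.
We study the following classes of games, each of which makes sense for every $k$.
\begin{itemize}
\item[] \textbf{Template:} There are finitely many shared matrices $B_t$. Each $A^{(ij)}$ with $i\neq j$ is a fixed real linear combination of those $B_t$ and $B_t^\T$ whose pair of types is $(\tau(i),\tau(j))$.
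\item[] \textbf{Network:} The agents are the vertices of an oriented simple graph. Each edge $i\to j$ is labeled with a shared matrix $B_t$, and $A^{(ij)}=B_t$ and $A^{(ji)}=\epsilon B_t^\T$. All other blocks are zero. The network is \emph{zero-sum} if $\epsilon=-1$ and a \emph{coordination} network if $\epsilon=1$.
\end{itemize}
Every network is a template. For a template we define
\begin{align*}
S=\{k\in\N^p:\ \det A\text{ is a nonzero polynomial in the entries of the }B_t\}.\tag{Uniqueness Set}
\end{align*}
The empty matrix counts as invertible, so $0\in S$.
By Lemma \ref{lem:nash}, almost every game of dimension $k$ has a unique equilibrium if $k\in S$, and none does if $k\notin S$.
The three classes in \cite{Bailey} are templates in which each agent has its own type.

\section{Conditions on Uniqueness Sets}

In this section we state the characterization and prove that its conditions are necessary.
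Call $S\subseteq\N^p$ \emph{admissible} if both of the following hold.
\begin{itemize}
\item[(A1)] $S=\langle\Sigma\rangle$ for a finite set $\Sigma$.
\item[(A2)] If a positive multiple of $k\in\N^p$ lies in $S$, then $2mk\in S$ for all sufficiently large integers $m$.
\end{itemize}

\begin{theorem}\label{thm:main}
For $S\subseteq\N^p$, the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is admissible.
\item[(b)] $S$ is the uniqueness set of a template.
\item[(c)] $S$ is the uniqueness set of a connected zero-sum network.
\item[(d)] $S$ is the uniqueness set of a connected coordination network.
\end{itemize}
\end{theorem}

To obtain the example with primes from the introduction, let $\Sigma$ consist of $(0,2)$, the vectors $(a,1)$ for prime $a\in[100,200)$, and the vectors $(a,0)$ for composite $a\in[100,200)$.
Condition (A2) holds because $\Sigma$ contains $(0,2)$, $(100,0)$ and $(121,0)$.

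For necessity we use the following published result.
If $\mathcal X$ is a space of matrices and $V$ is a subspace, then $\mathcal XV$ denotes the span of the images of $V$.

\begin{lemma}[Noncommutative rank \cite{FR,DM17}]\label{lem:ncrank}
Let $\mathcal X$ be a linear space of complex $K\times K$ matrices such that $\dim\mathcal XV\geq\dim V$ for every subspace $V\subseteq\CC^K$.
Then $\mathcal X\otimes\CC^{m\times m}$ contains an invertible matrix for every $m\geq K$.
\end{lemma}

\begin{proposition}\label{prop:necessary}
The uniqueness set $S$ of a template is admissible.
\end{proposition}

\begin{proof}
Taking direct sums of shared matrices shows that $S$ is closed under addition.
For the rest of the proof we work over $\CC$, which does not affect whether a polynomial is zero.

Let $n_\tau$ be the number of agents of type $\tau$, so that $A$ acts on $\bigoplus_\tau\CC^{n_\tau}\otimes\CC^{k_\tau}$.
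Replace $B_t$ and $B_t^\T$ by independent matrices $X_t$ and $Y_t$. This gives
\[
\tilde A(X,Y)=\sum_t\big(P_t\otimes X_t+Q_t\otimes Y_t\big),
\]
where each coefficient matrix $P_t$ or $Q_t$ maps one of the spaces $\CC^{n_\tau}$ into one of the spaces $\CC^{n_\sigma}$.
Let $\mathcal X_k$ be the space of all matrices $\tilde A(X,Y)$ in dimension $k$.

For a family $E$ of subspaces $E_\tau\subseteq\CC^{n_\tau}$, let $E'_\sigma\subseteq\CC^{n_\sigma}$ be the span of their images under the coefficient matrices with target $\CC^{n_\sigma}$.
Write $E(k)=\bigoplus_\tau E_\tau\otimes\CC^{k_\tau}$.
Then $\mathcal X_kE(k)\subseteq E'(k)$, with equality if $E_\tau=0$ whenever $k_\tau=0$.
Hence $S$ is contained in
\[
C=\Big\{k\in\R_{\geq0}^p:\ \sum_\tau k_\tau(\dim E'_\tau-\dim E_\tau)\geq0\text{ for all }E\Big\}.
\]
Only finitely many distinct inequalities occur, so $C$ is a rational polyhedral cone.

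\textbf{Condition (A2):}
Let $k\in C\cap\N^p$.
The function $V\mapsto\dim V-\dim\mathcal X_kV$ is supermodular, so it has a unique largest maximizer.
Conjugation by $\prod_\tau GL_{k_\tau}(\CC)$ preserves $\mathcal X_k$, so this maximizer is invariant under that group.
It therefore equals $E(k)$ for some $E$, and we may take $E_\tau=0$ whenever $k_\tau=0$.
Since $k\in C$, the maximum is at most zero.
By Lemma \ref{lem:ncrank}, the space $\mathcal X_k\otimes\CC^{m\times m}=\mathcal X_{mk}$ contains an invertible matrix for all large $m$.
Now take $X,Y$ in dimension $mk$. After reordering coordinates, the choice
\[
B_t=\begin{bmatrix}0&X_t\\Y_t^\T&0\end{bmatrix}\quad\text{gives}\quad
A=\begin{bmatrix}0&\tilde A(X,Y)\\\tilde A(Y^\T,X^\T)&0\end{bmatrix}.
\]
Both off-diagonal blocks are invertible for generic $(X,Y)$, so $2mk\in S$.

\textbf{Condition (A1):}
By the previous step, the cone $C$ is generated by finitely many vectors $c_1,\dots,c_r\in S$.
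Every element of $S$ has the form $\rho+\sum_ia_ic_i$, where $a\in\N^r$ and $\rho$ belongs to a fixed finite set of integer vectors.
For each $\rho$, Dickson's lemma shows that $\{a\in\N^r:\rho+\sum_ia_ic_i\in S\}$ has finitely many minimal elements.
The corresponding elements of $S$, together with the $c_i$, generate $S$.
\end{proof}

\section{A Roadmap for Constructing Networks}

In this section we reduce the construction of a network to the construction of a system of linear equations.
The coefficients of the system may involve products and inverses of shared matrices.

A \emph{size} is a linear form $a\cdot k$ with $a\in\N^p$.
A \emph{variable} is a block matrix made of distinct shared matrices, so its numbers of rows and columns can be any two sizes.
A \emph{test} $L$ is a block matrix, not necessarily square, whose block rows and block columns have types, and whose blocks are noncommutative polynomials over $\Q$ in shared matrices and their transposes.
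All sums and products must respect types, and constant terms are multiples of identity matrices.

A \emph{point} $Z$ of dimension $k$ assigns real values to the shared matrices.
We say that $k$ \emph{passes} $L$ if $L(Z)$ is injective at some point of dimension $k$.
In that case it is injective on an open dense set of points, which includes rational ones.
Let $\Pass(L)$ be the set of $k$ that pass.
It contains $0$ and is closed under addition, by taking direct sums of points. Moreover,
\begin{align}\label{eq:and}
\Pass(L\oplus L')=\Pass(L)\cap\Pass(L').
\end{align}

A test is \emph{linear} if its blocks have degree at most one and its block rows and block columns are indexed by the same list of types, in which every type occurs.
The next lemma is the standard linearization trick \cite{Higman,HW}.

\begin{lemma}\label{lem:linear}
\begin{itemize}
\item[(i)] For every test $L$, there is a linear test $L'$ in the same shared matrices with $\Pass(L')=\Pass(L)$.
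\item[(ii)] Let $M$ be a square test. Let $f$ be formed like a test, except that it may also use the blocks of $M^{-1}$ and their transposes.
Then there is a test that is injective at $Z$ if and only if $M(Z)$ is invertible and $f(Z)$ is injective.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Replace $L$ by $L^\T L$, which has the same kernel at every real point, and view it as a homogeneous system in vector unknowns.
Suppose a term of degree at least two ends in $Bz$, where $z$ is an unknown and $B$ is a shared matrix or its transpose.
Replace $Bz$ in that term by a new unknown $w$, and add the equation $w-Bz=0$.
The new unknown and the new equation have the same type.
Repeat until all degrees are at most one.
Finally, for each type, add a new unknown $w$ and the equation $w=0$.

(ii) In the system $fz=0$, evaluate each product from right to left.
When a block $(M^{-1})_{ij}$ is to be applied to a vector $u$, add a new unknown $w$ and require that $Mw$ equal $u$ in block $j$ and zero elsewhere.
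Then use $w_i$ as the result.
Transposed blocks are handled with $M^\T$.
If $M(Z)$ is invertible, the new unknowns are determined by $z$.
Finally, add a separate unknown $w_0$ and the equation $Mw_0=0$, which has a nonzero solution if $M(Z)$ is singular.
\end{proof}

\begin{proposition}\label{prop:network}
For every test $L$ and each $\epsilon\in\{-1,1\}$, there is a connected network with sign $\epsilon$ whose uniqueness set is $\Pass(L)$.
When $p=1$, it needs only one shared matrix besides those of $L$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:linear}(i), and after clearing denominators, we may assume that $L$ is linear with integer coefficients.

\textbf{Removing constants:}
For each type $\tau$, introduce a $k_\tau\times k_\tau$ shared matrix $G_\tau$.
Let $L'$ be obtained from $L$ by replacing each identity matrix of type $\tau$ with $G_\tau+G_\tau^\T$.
Setting $G_\tau=I/2$ shows that $\Pass(L)\subseteq\Pass(L')$.
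Conversely, if $k$ passes $L'$, then $L'$ is invertible at a point where every $G_\tau+G_\tau^\T$ is positive definite.
Multiply the block rows and block columns of type $\tau$ by $(G_\tau+G_\tau^\T)^{-1/2}$.
The result is an invertible value of $L$.
Thus $\Pass(L')=\Pass(L)$.

\textbf{Removing sums and signs:}
After writing integer coefficients as repeated terms, each equation of $L'$ is a sum of terms $\pm Bz$ and $\pm B^\T z$, where $B$ is a shared matrix.
To \emph{negate} an unknown $z$ of type $\tau$, add a new unknown $w$ and the equation $G_\tau z+G_\tau w=0$.
By negating once or twice, give each term its own copy $w$ of $-z$ or $z$, chosen so that the term becomes $Bw$ or $\epsilon B^\T w$.
Also negate any unknown that appears in no equation.
When the $G_\tau$ are invertible, these steps preserve the dimension of the solution space.
The resulting matrix $N$ is square and satisfies $\Pass(N)=\Pass(L)$.
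Each of its blocks is $0$, $B$ or $\epsilon B^\T$ for a shared matrix $B$, and every unknown appears in some equation.

\textbf{Building the network:}
Create an agent of the corresponding type for each equation $i$ and for each unknown $j$.
If $N_{ij}=B$, add the edge $i\to j$ with label $B$.
If $N_{ij}=\epsilon B^\T$, add the edge $j\to i$ with label $B$.
Finally, join the equation agents by a path, labeled with any shared matrices of the right types. When $p=1$, use $G_1$ for this path.
The network is connected, and
\[
A=\begin{bmatrix}*&N\\\epsilon N^\T&0\end{bmatrix}.
\]
Hence $\det A=\pm(\det N)^2$, and the uniqueness set is $\Pass(N)$.
\end{proof}

\section{Excluding Dimensions}

It remains to find a test that is passed by the generators of $S$ and by no vector outside $S$.
In this section we build tests that each exclude one family of vectors, which may be infinite.
The main such test has the form $I-H$.
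The matrix $H$ vanishes at one chosen point for each generator, but has eigenvalue one throughout the excluded family.

\subsection{From a Relation between Quadratic Forms to a Singular Matrix}

The following lemma produces $H$.
Its proof uses the duality between the values of quadratic forms and the characteristic polynomial of their pencil, an idea that goes back to Kippenhahn \cite{Kippenhahn}.

\begin{lemma}\label{lem:key}
Let $g,r\geq1$, and let $F\in\Q[\xi_0,\dots,\xi_r]$ be homogeneous with $F(1,0,\dots,0)\neq0$.
There is a square matrix $H$, whose entries are noncommutative polynomials over $\Q$ in $r$ variables with no constant term, that has the following property.
If $h_1,\dots,h_r$ are real symmetric $g\times g$ matrices and
\begin{align}\label{eq:relation}
F(v^\T v,\ v^\T h_1v,\ \dots,\ v^\T h_rv)=0\qquad\text{for all }v\in\R^g,
\end{align}
then $I-H(h_1,\dots,h_r)$ is singular.
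\end{lemma}

\begin{proof}
Consider complex homogeneous polynomials in $\mu$ and $\lambda=(\lambda_1,\dots,\lambda_r)$.
Let $\mathcal V$ be the set of those $\chi$ of degree $g$ for which there is a homogeneous $\psi$, of degree between $1$ and $g$, such that
\begin{itemize}
\item the coefficient of $\mu^{\deg\psi}$ in $\psi$ is one, and the discriminant $\Delta(\lambda)$ of $\psi$ with respect to $\mu$ is not identically zero;
\item $\psi$ divides $\chi$ and $\chi$ divides $\psi^g$, so that $\chi$ and $\psi$ have the same zeros;
\item $\psi$ divides $F(\partial_\mu\psi,-\nabla_\lambda\psi)$.
\end{itemize}
Where $\Delta\neq0$, each root $\mu(\lambda)$ of $\psi$ is locally holomorphic, with $\nabla\mu=-\nabla_\lambda\psi/\partial_\mu\psi$.
The third condition then gives
\begin{align}\label{eq:gradient}
F(1,\nabla\mu(\lambda))=0.
\end{align}
By Chevalley's theorem, $\mathcal V$ is a constructible set defined over $\Q$.
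It is also invariant under nonzero scaling.
Its Euclidean closure $\overline{\mathcal V}$ therefore equals its Zariski closure, and is the zero set of homogeneous polynomials with rational coefficients.

\textbf{Step 1: If \eqref{eq:relation} holds, then $\chi_h=\det(\mu I-\sum_j\lambda_jh_j)$ lies in $\mathcal V$.}
Let $\psi$ be the squarefree part of $\chi_h$, scaled to be monic in $\mu$. The first two conditions hold.
Near a real $\lambda$ with $\Delta(\lambda)\neq0$, the symmetric matrix $\sum_j\lambda_jh_j$ has $\deg\psi$ distinct eigenvalues, each of constant multiplicity.
Each eigenvalue $\mu(\lambda)$ thus has a smooth real unit eigenvector $v(\lambda)$, and differentiating gives $\partial\mu/\partial\lambda_j=v^\T h_jv$.
By \eqref{eq:relation}, the polynomial $F(\partial_\mu\psi,-\nabla_\lambda\psi)$ vanishes at all $\deg\psi$ roots of $\psi(\cdot,\lambda)$, for all $\lambda$ in an open subset of $\R^r$.
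Its remainder on division by $\psi$, as a polynomial in $\mu$, is therefore zero.

\textbf{Step 2: No nonzero $\chi\in\overline{\mathcal V}$ is divisible by $\mu$.}
Suppose that $\chi=\mu^a\eta$, with $a\geq1$ and $\eta(0,\cdot)\not\equiv0$, is the limit of a sequence $\chi_\nu\in\mathcal V$.
Let $\psi_\nu$ and $\Delta_\nu$ be the associated polynomials.
The $\Delta_\nu$ have bounded degree.
After scaling their coefficient vectors to norm one and passing to a subsequence, they converge to a nonzero polynomial $\Delta_\infty$.
Choose a closed ball $\Omega\subset\CC^r$, with center $\lambda^0$ and radius $R>0$, on which $\Delta_\infty$ and $\eta(0,\cdot)$ have no zeros.
For large $\nu$, the polynomial $\Delta_\nu$ has no zeros on $\Omega$, so the roots of $\psi_\nu$ are holomorphic functions on all of $\Omega$.

Let $\gamma>0$ be small enough that $\eta$ has no zeros on $\{|\mu|\leq\gamma\}\times\Omega$.
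For large $\nu$, the polynomial $\chi_\nu$ has no zeros on $\{|\mu|=\gamma\}\times\Omega$.
By Rouch\'e's theorem, one of its roots $\mu_\nu$ satisfies $|\mu_\nu(\lambda^0)|<\gamma$.
By continuity, $|\mu_\nu|<\gamma$ throughout $\Omega$.
Cauchy's estimate then bounds every coordinate of $\nabla\mu_\nu(\lambda^0)$ by $\gamma/R$.
Since $\gamma$ is arbitrarily small, \eqref{eq:gradient} implies $F(1,0,\dots,0)=0$, a contradiction.

\textbf{Step 3: Constructing $H$.}
Let $y=(y_l)$ be the vector of coefficients of a homogeneous polynomial of degree $g$, and let $I_0$ index the coefficients of the monomials that do not involve $\mu$.
By Step 2, the equations of $\overline{\mathcal V}$ and the equations $y_i=0$ for $i\in I_0$ have no common nonzero solution.
By the Nullstellensatz, the homogeneous ideal that they generate in $\Q[y]$ contains all monomials of some degree $\delta\geq1$.
Thus every monomial $\omega$ of degree $\delta$ satisfies
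\begin{align}\label{eq:null}
\omega(y)=\sum_{i\in I_0}f_{\omega i}(y)\,y_i\qquad\text{on }\mathcal V,
\end{align}
where the $f_{\omega i}\in\Q[y]$ are homogeneous of degree $\delta-1$.

Now let $y$ be the coefficient vector of $\chi_h$.
The Cayley--Hamilton theorem gives $\chi_h(\sum_j\lambda_jh_j,\lambda)=0$.
Comparing coefficients of the monomials in $\lambda$ yields
\begin{align}\label{eq:CH}
y_iI=\sum_{l\notin I_0}y_l\,p_{il}(h)\qquad(i\in I_0),
\end{align}
where the $p_{il}$ are noncommutative integer polynomials that have no constant term and depend only on $g$ and $r$.
If \eqref{eq:relation} holds, then Step 1 lets us substitute \eqref{eq:CH} into \eqref{eq:null}. We obtain
\[
\omega(y)I=\sum_{\omega'}\omega'(y)\,H_{\omega\omega'}(h),
\]
where $\omega'$ ranges over the monomials of degree $\delta$ and the $H_{\omega\omega'}$ are fixed rational combinations of the $p_{il}$.
This defines $H$.
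For any $v\neq0$, the vector $(\omega(y)v)_\omega$ lies in the kernel of $I-H(h)$.
It is nonzero because the coefficient of $\mu^g$ in $\chi_h$ is one.
\end{proof}

\subsection{Excluding One Family of Dimensions}

We next exclude all vectors that have prescribed parities and prescribed values of some linear forms.
These vectors may be unbounded.
However, the linear forms determine a subspace of fixed dimension, and we apply Lemma \ref{lem:key} on that subspace.

\begin{proposition}\label{prop:exclude}
Let $S=\langle\Sigma\rangle$ with $\Sigma\subset\N^p$ finite.
Let $\ell_1,\dots,\ell_q$, with $q\geq0$, be integer linear forms that are nonnegative on $S$, and define
\[
\phi(k)=\big(\ell_1(k),\dots,\ell_q(k),\ k\bmod2\big)\in\Z^q\times\mathbb F_2^p.
\]
For every $c\in(\Z^q\times\mathbb F_2^p)\setminus\phi(S)$, there is a test that is passed by every element of $S$ and by no $k$ with $\phi(k)=c$.
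\end{proposition}

\begin{proof}
Write $c=(c_1,\dots,c_q,\pi)$. A test passed by $\Sigma$ is passed by all of $S$.
For an integer linear form $\ell$, write $\ell=\ell^+-\ell^-$, where $\ell^+$ and $\ell^-$ are sizes.
A single variable of shape $\ell_i^+(k)\times\ell_i^-(k)$ is a test that is passed exactly when $\ell_i(k)\geq0$.
This settles the case in which some $c_i$ is negative.

Assume from now on that all $c_i\geq0$. We use induction on $g=\sum_ic_i$.
Let $\ell=\sum_i\ell_i$, let $D$ be a new variable of shape $\ell^+(k)\times\ell^-(k)$, and set
\[
\Pi=I-D(D^\T D)^{-1}D^\T.
\]
Wherever it is defined, $\Pi$ is an orthogonal projection of rank $\ell(k)$. This rank is $g$ when $\phi(k)=c$.

\textbf{For $g=0$:}
Since $c\notin\phi(S)$, the vector $\pi$ is not in the $\mathbb F_2$-span of the $s\in\Sigma$ with $\ell(s)=0$.
Choose $a\in\{0,1\}^p$ such that $a\cdot\pi$ is odd and $a\cdot s$ is even for all of these $s$.
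Let $X$ be a square variable of order $a\cdot k$, and let $Y$ be a variable of shape $\ell^+(k)\times(a\cdot k)$.
Apply Lemma \ref{lem:linear}(ii) to
\[
M=D^\T D,\qquad f=\begin{bmatrix}X-X^\T\\\Pi Y\end{bmatrix}.
\]
A generic skew-symmetric matrix has nullity zero in even order and nullity one in odd order.
Hence $k$ passes exactly when $\ell(k)\geq1$, or when $\ell(k)=0$ and $a\cdot k$ is even.
This test has the required properties.

\textbf{For $g\geq1$:}
Let $\Sigma_+=\{s\in\Sigma:\ell(s)>0\}$.
For $s\in\Sigma_+$, the element $c-\phi(s)$ is not in $\phi(S)$.
It either has a negative coordinate or is covered by the induction hypothesis.
By \eqref{eq:and} and Lemma \ref{lem:linear}(i), there is a linear test $L$, not involving $D$, such that
\begin{align}\label{eq:hyp}
S\subseteq\Pass(L),\qquad k'\notin\Pass(L)\ \text{ whenever }\phi(k')=c-\phi(s)\text{ for some }s\in\Sigma_+.
\end{align}
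If $\Sigma_+$ is empty, take $L=I$.
Let $\tau_i$ be the type of the $i$th block row and column of $L$.
Call a point \emph{bad} if its dimension $k$ satisfies $\phi(k)=c$ and both $L$ and $D^\T D$ are invertible there.

\emph{Step 1: Compressions of $L^{-1}$ are singular.}
Fix a bad point $Z$ of dimension $k$ and a generator $s\in\Sigma_+$.
Take any matrices $W_\tau\in\R^{k_\tau\times s_\tau}$, and put $W=\bigoplus_iW_{\tau_i}$. We claim that
\begin{align}\label{eq:compress}
\det\big(W^\T L(Z)^{-1}W\big)=0.
\end{align}
This is clear if some $W_\tau$ is not injective, because every type occurs in $L$.
Otherwise $k-s\in\N^p$.
Let the columns of $O_\tau$ be an orthonormal basis of the orthogonal complement of the image of $W_\tau$, and put $O=\bigoplus_iO_{\tau_i}$.
Since $L$ is linear, $O^\T L(Z)O=L(Z')$, where $Z'$ is the point of dimension $k-s$ with shared matrices $O_\sigma^\T B_tO_\tau$.
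By \eqref{eq:hyp}, there is a vector $w\neq0$ with $O^\T L(Z)Ow=0$.
Hence $L(Z)Ow=Ww'$ for some $w'$, and $w'\neq0$ because $L(Z)$ is invertible.
Then $W^\T L(Z)^{-1}Ww'=W^\T Ow=0$, which proves \eqref{eq:compress}.

\emph{Step 2: Base points.}
For each $s\in\Sigma$, choose a rational point $Z_s$ of dimension $s$ at which $L$ is invertible and $D$ consists of the last $\ell^-(s)$ columns of the identity matrix.
Then $\Pi(Z_s)=\sum_{a=1}^{\ell(s)}e_ae_a^\T$, where $e_a$ denotes a standard basis vector of the appropriate length.
Let $\zeta^s=L(Z_s)^{-1}$.
This is an invertible rational matrix whose rows and columns are indexed by pairs $(i,u)$ with $u\in[s_{\tau_i}]$.

For each pair $\alpha=(s,a)$ with $s\in\Sigma_+$ and $a\in[\ell(s)]$, introduce new variables
\[
Y_\alpha\ \text{ of shape }\ell^+(k)\times\ell^+(k),\qquad
X_{\alpha,\tau,u}\ \text{ of shape }k_\tau\times\ell^+(k)\quad(\tau\in[p],\ u\in[s_\tau]).
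\]
Extend $Z_s$ by giving these variables the values $Y_\alpha=e_ae_a^\T$ and $X_{\alpha,\tau,u}=e_ue_a^\T$.
At every other base point $Z_{s'}$, give them the value zero.
Let $h_1,\dots,h_r$ be a list consisting of $h_1=\Pi-\sum_\alpha Y_\alpha$ and all the expressions
\[
h_{\alpha,(i,u),(j,u')}=X_{\alpha,\tau_i,u}^\T\,(L^{-1})_{ij}\,X_{\alpha,\tau_j,u'}-\zeta^s_{(i,u),(j,u')}\,Y_\alpha,\qquad\alpha=(s,a).
\]
By construction, every expression in the list vanishes at every base point.

\emph{Step 3: A relation at all bad points.}
Fix a bad point and a vector $v\in\R^{\ell^+(k)}$.
Put $\xi_l=v^\T h_lv$ for $l\in[r]$, and $\xi=(\xi_1,\dots,\xi_r)$.
Given $\alpha=(s,a)$, let $W_\tau$ have the columns $X_{\alpha,\tau,u}v$ for $u\in[s_\tau]$. Then
\[
W^\T L^{-1}W=(v^\T Y_\alpha v)\,\zeta^s+\Xi_\alpha(\xi),
\]
where $\Xi_\alpha(\xi)$ is the matrix whose entries are the coordinates $v^\T h_{\alpha,(i,u),(j,u')}v$ of $\xi$.
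By \eqref{eq:compress}, the number $v^\T Y_\alpha v$ is an eigenvalue of $\Gamma_\alpha(\xi)=-(\zeta^s)^{-1}\Xi_\alpha(\xi)$.

Let $\Gamma(\xi)$ be the Kronecker sum of the $1\times1$ matrix $[\xi_1]$ and all the $\Gamma_\alpha(\xi)$.
Its entries are rational linear forms in $\xi$, and its eigenvalues are the sums of one eigenvalue from each summand.
Hence $v^\T\Pi v=\xi_1+\sum_\alpha v^\T Y_\alpha v$ is an eigenvalue of $\Gamma(\xi)$.
The polynomial $F(\xi_0,\xi)=\det(\xi_0I-\Gamma(\xi))$ is homogeneous, has rational coefficients, and satisfies $F(1,0,\dots,0)=1$.
It does not depend on $k$, on the bad point, or on $v$. We have shown that
\begin{align}\label{eq:bad}
F(v^\T\Pi v,\ v^\T h_1v,\ \dots,\ v^\T h_rv)=0\qquad\text{at every bad point and for every }v.
\end{align}

\emph{Step 4: The test.}
Let $H$ be the matrix that Lemma \ref{lem:key} gives for $F$ and $g$.
Put $\tilde h_l=\frac12\Pi(h_l+h_l^\T)\Pi$, and apply Lemma \ref{lem:linear}(ii) to
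\[
M=L\oplus D^\T D,\qquad f=I-H(\tilde h_1,\dots,\tilde h_r).
\]
At each base point, $M$ is invertible and $f=I$, because $H$ has no constant terms.
So every element of $\Sigma$ passes.
At a bad point, the $\tilde h_l$ restrict to symmetric operators on the $g$-dimensional image of $\Pi$.
For $v$ in this image we have $v^\T\Pi v=v^\T v$ and $v^\T\tilde h_lv=v^\T h_lv$.
By \eqref{eq:bad}, the restrictions satisfy \eqref{eq:relation}, so $f$ has a nonzero kernel.
Thus no $k$ with $\phi(k)=c$ passes.
\end{proof}

\section{Networks with a Prescribed Uniqueness Set}

We now complete the characterization by showing that finitely many tests are enough.
This is where condition (A2) enters the construction.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each of (c) and (d) implies (b), and (b) implies (a) by Proposition \ref{prop:necessary}.
Let $S=\langle\Sigma\rangle$ be admissible.
By Proposition \ref{prop:network}, both (c) and (d) follow once we find a test $L$ with $\Pass(L)=S$.

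Suppose there is no such test.
There are countably many tests, so we may list those passed by all of $S$ as $L_1,L_2,\dots$.
By \eqref{eq:and}, for each $\nu$ there is a vector $k^\nu\in\N^p\setminus S$ that passes $L_1,\dots,L_\nu$.
Write the cone generated by $\Sigma$ as
\[
C=\{x\in\R^p:\ell_i(x)\geq0\text{ for all }i\in[q]\},
\]
where the $\ell_i$ are integer linear forms.
As noted in the proof of Proposition \ref{prop:exclude}, each inequality $\ell_i(k)\geq0$ is enforced by a test.
So $k^\nu\in C$ for large $\nu$.
Pass to a subsequence along which $k^\nu\bmod2$ is constant and each $\ell_i(k^\nu)$ either is constant or tends to infinity.
Let $J$ be the set of $i$ for which it is constant.

Apply Proposition \ref{prop:exclude} with the forms $\ell_i$ for $i\in J$.
The value $\phi(k^\nu)$ is constant.
It must lie in $\phi(S)$, since otherwise one test in our list would exclude the whole subsequence.
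Choose $s\in S$ with $\phi(s)=\phi(k^\nu)$, and put $x^\nu=k^\nu-s$. Then
\begin{align}\label{eq:deep}
x^\nu\in2\Z^p,\qquad\ell_i(x^\nu)=0\ \ (i\in J),\qquad\ell_i(x^\nu)\to\infty\ \ (i\notin J).
\end{align}
Let $\Phi$ be the face of $C$ on which $\ell_i=0$ for all $i\in J$.
It is the cone generated by $\Sigma'=\Sigma\cap\Phi$, and $S\cap\Phi=\langle\Sigma'\rangle$.
Let $\Lambda$ be the group generated by $\Sigma'$.

For large $\nu$, \eqref{eq:deep} shows that $x^\nu/2$ is an integer point of $\Phi$, so a positive multiple of it lies in $S$.
By (A2), both $mx^\nu$ and $(m+1)x^\nu$ lie in $S\cap\Phi$ for some $m$.
Hence $x^\nu\in\Lambda$.

Next, write any $x\in\Phi\cap\Lambda$ as a nonnegative real combination of $\Sigma'$, and round the coefficients down.
This expresses $x$ as an element of $\langle\Sigma'\rangle$ plus a remainder $\rho$ from a fixed finite subset of $\Lambda$.
If $w$ is a large enough multiple of the sum of the elements of $\Sigma'$, then $w+\rho\in\langle\Sigma'\rangle$ for every such $\rho$.
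Therefore $w+(\Phi\cap\Lambda)\subseteq S$.
By \eqref{eq:deep}, we have $x^\nu-w\in\Phi\cap\Lambda$ for large $\nu$.
It follows that $x^\nu\in S$, and so $k^\nu=s+x^\nu\in S$, a contradiction.
\end{proof}

\subsection{Agents with a Common Dimension}

The construction above uses many shared matrices.
When there is only one type, we can determine exactly how many are needed to obtain every uniqueness set.

\begin{theorem}\label{thm:two}
Let $p=1$.
The uniqueness sets are $\{0\}$ and the submonoids of $\N$ with greatest common divisor one or two.
Each is the uniqueness set of a connected zero-sum network, and of a connected coordination network, with at most two shared matrices.
A template with one shared matrix has uniqueness set $\{0\}$, $2\N$ or $\N$.
\end{theorem}

\begin{proof}
A nonzero submonoid of $\N$ is finitely generated and contains all large multiples of its greatest common divisor.
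The first claim therefore follows from Theorem \ref{thm:main}.

For the second claim, let $S=\langle\Sigma\rangle$ be admissible, with $\Sigma$ finite and $0\notin\Sigma$.
Take a test $L$ with $\Pass(L)=S$, and for each $s\in\Sigma$ take a rational point $Z_s$ of dimension $s$ at which $L$ is injective.
The $s\times s$ nilpotent Jordan block $T_s$ and its transpose generate $\Q^{s\times s}$ as a unital algebra.
These algebras are simple and pairwise non-isomorphic.
By the Chinese remainder theorem, for each shared matrix $B_t$ there is a noncommutative polynomial $q_t$ over $\Q$ such that $q_t(T_s,T_s^\T)$ is the value of $B_t$ at $Z_s$, for all $s\in\Sigma$.
Substitute $B_t=q_t(T,T^\T)$ into $L$.
This gives a test $L'$ in the single shared matrix $T$, with $S\subseteq\Pass(L')\subseteq\Pass(L)=S$.
Proposition \ref{prop:network} adds one more shared matrix.

For the last claim, write $A=P\otimes B+Q\otimes B^\T$, and let $d(\theta)=\det(P+\theta Q)$.
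For invertible $B$, triangularizing $B^{-1}B^\T$ gives $\det A=(\det B)^n\prod_\theta d(\theta)$, where $\theta$ ranges over the eigenvalues of $B^{-1}B^\T$.
If $d\equiv0$, then $S=\{0\}$.
If $d(1)\neq0$, then $1\in S$, and so $S=\N$.
In the remaining case no odd $k$ lies in $S$, since $B-B^\T$ is then singular and $1$ is an eigenvalue.
The choice $B=\left[\begin{smallmatrix}0&1\\\theta&0\end{smallmatrix}\right]$ gives the eigenvalues $\theta$ and $1/\theta$.
A generic $\theta$ thus shows that $2\in S$, and so $S=2\N$.
\end{proof}

\subsection{Games with Mixed Strategies}

Following the discussion of affine constraints in \cite{Bailey}, we record what uniqueness sets mean for finite games.
Together with Theorem \ref{thm:main}, the next proposition determines which sets of action counts can support fully mixed equilibria with positive probability.

\begin{proposition}
Consider a template with uniqueness set $S$.
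Let each agent of type $\tau$ choose a probability vector on $k_\tau+1$ actions, and draw the shared matrices and the costs $b$ from a nondegenerate joint Gaussian distribution.
A fully mixed Nash equilibrium exists with positive probability if and only if $k\in S$.
\end{proposition}

\begin{proof}
Let the columns of $O_\tau$ be an orthonormal basis of the vectors in $\R^{k_\tau+1}$ with sum zero, and put $O=\bigoplus_iO_{\tau(i)}$.
The fully mixed profiles are $\bar x+Oy$, where $\bar x$ is the uniform profile and $y$ ranges over a nonempty open set.
Such a profile is an equilibrium exactly when every agent is indifferent among its actions, that is, when
\[
O^\T AO\,y=O^\T(b-A\bar x).
\]
Given the shared matrices, the right side has an everywhere positive density.
So a fully mixed equilibrium exists with positive conditional probability if and only if $O^\T AO$ is invertible.
Now $O^\T AO$ is the matrix of the template in dimension $k$, with the Gaussian shared matrices $O_\sigma^\T B_tO_\tau$.
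It is almost surely invertible if $k\in S$, and it is always singular otherwise.
\end{proof}

\section{Conclusions}

For unconstrained polymatrix games that depend linearly on shared payoff matrices, the dimensions with a generically unique equilibrium form an admissible set.
Every admissible set occurs, both for zero-sum networks and for coordination networks.
Conditions (A1) and (A2) are therefore all that can be said about uniqueness sets throughout these classes.
Our construction relies on the Nullstellensatz and on a compactness argument, and it gives no useful bound on the number of agents.
Finding the smallest network with a given uniqueness set remains open.

\begin{thebibliography}{99}

\bibitem{Bailey}
James~P. Bailey.
\newblock On the uniqueness of Nash equilibria in multiagent matrix games.
\newblock {\em arXiv preprint arXiv:2410.16548}, 2024.

\bibitem{Bergman}
George~M. Bergman.
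\newblock Rational relations and rational identities in division rings, I and II.
\newblock {\em Journal of Algebra}, 43:252--266 and 267--297, 1976.

\bibitem{BS}
George~M. Bergman and Lance~W. Small.
\newblock P.I. degrees and prime ideals.
\newblock {\em Journal of Algebra}, 33:435--462, 1975.

\bibitem{Blume}
Lawrence~E. Blume.
\newblock The statistical mechanics of strategic interaction.
\newblock {\em Games and Economic Behavior}, 5:387--424, 1993.

\bibitem{Chindris}
Calin Chindris.
\newblock Orbit semigroups and the representation type of quivers.
\newblock {\em Journal of Pure and Applied Algebra}, 213, 2009. arXiv:0708.3413.

\bibitem{DM17}
Harm Derksen and Visu Makam.
\newblock Polynomial degree bounds for matrix semi-invariants.
\newblock {\em Advances in Mathematics}, 310:44--63, 2017.

\bibitem{DM18}
Harm Derksen and Visu Makam.
\newblock On non-commutative rank and tensor rank.
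\newblock {\em Linear and Multilinear Algebra}, 66, 2018. arXiv:1606.06701.

\bibitem{FR}
Marc Fortin and Christophe Reutenauer.
\newblock Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank.
\newblock {\em S\'eminaire Lotharingien de Combinatoire}, 52:B52f, 2004.

\bibitem{Higman}
Graham Higman.
\newblock The units of group-rings.
\newblock {\em Proceedings of the London Mathematical Society}, 46:231--248, 1940.

\bibitem{HW}
Pavel Hrube\v{s} and Avi Wigderson.
\newblock Non-commutative arithmetic circuits with division.
\newblock {\em Theory of Computing}, 11:357--393, 2015.

\bibitem{Kippenhahn}
Rudolf Kippenhahn.
\newblock \"Uber den Wertevorrat einer Matrix.
\newblock {\em Mathematische Nachrichten}, 6:193--228, 1951.

\bibitem{Morris}
Stephen Morris.
\newblock Contagion.
\newblock {\em The Review of Economic Studies}, 67:57--78, 2000.

\bibitem{Tutte}
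William~T. Tutte.
\newblock The factorization of linear graphs.
\newblock {\em Journal of the London Mathematical Society}, 22:107--111, 1947.

\end{thebibliography}

\end{document}
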